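\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{State Dependent Utility:\\ A Short Proof of the Optimal Consumption Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Londo\~no's theorem on optimal
consumption and investment for homogeneous utilities of consumption and
wealth deflated by state prices. The hypotheses are the original ones,
including the two without which the portfolio formula is undefined: the
covariance matrix of returns is invertible, and the value of future
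endowments is differentiable in the prices. The optimal portfolio is written
down and checked, with no appeal to martingale representation or to a general
hedging theorem. A sign in the original formula is corrected. A separate
argument shows that existence, optimality and the value function need no
differentiability, provided the volatility matrix has constant rank.
\end{abstract}

\section{Introduction}

How a price-taking investor should consume and invest in continuous time is
a question that goes back to Merton \cite{Merton}. For complete markets,
\citet{CH} and \citet{KLS} reduced it to a static problem with one budget
constraint, and recovered the portfolio by martingale representation.

\citet{L06} proposed to apply the utility functions to consumption and wealth
multiplied by the state price density $H$, in a possibly incomplete market
whose prices form a stochastic flow. His main result \cite[Theorem~2]{L06}
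gives the optimal wealth, consumption, portfolio and value function. Its
proof takes the existence of the portfolio from a general hedging criterion
\cite[Theorem~1]{L06}, which rests on the valuation theory of \citet{L05}.
The portfolio is then identified through the integral representation of a
martingale and It\^o's rule. The journal version \cite{L09} is set in state
complete markets. The recent extension to populations of agents \cite{L26}
works with smooth flows and assumes that the endowment can be hedged.

In this paper we prove the theorem of \cite{L06} without that theory. Let
$-L$ be the value of future endowments. For a wealth $X$ and a consumption
rate $c$, the proof follows the single process
\[
M=H(X-L)+\int Hc\,dt .
\]
For the proposed optimum $M$ is constant, which gives the drift half of the
wealth equation. For a competitor $M$ is a nonnegative local martingale, which
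gives optimality. The volatility half of the wealth equation is a first order
chain rule, and it yields the existence of the portfolio and its formula in
the same line. We prove this rule from the It\^o isometry, without the second
derivatives and the time derivative that It\^o's rule would require.

Our statement differs from the printed one in two ways. It spells out that the
inverse matrix and the derivatives in the portfolio formula exist, and it
corrects a sign in that formula (Remark~\ref{r:sign}). A supplement, not used
in the main proof, obtains the other conclusions without differentiability
when the volatility matrix has constant rank.

Several ingredients are known. The concavity argument is that of
\cite{CH,KLS,L06}. Adding capitalized income to wealth is due to
\citet{Merton}, $1/H$ is the num\'eraire portfolio of \citet{Long}, and wealths
of the form $L+w/H$ occur in \cite[Proposition~1]{L06}. The chain rule is a
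variant of the $C^{0,1}$ formula of \citet{GR}, applied to hedging by
\citet{BLT}. We split the increment as they do, and use a local expansion of
stochastic integrals of the kind studied by \citet{Isaacson}. Related results
for nondegenerate diffusions are in \citet{CM} and \citet{NX}. The supplement
uses a large Girsanov drift, as in the support theorem of \citet{SV}. Its
conclusion resembles the tangency condition of \citet{ABI}, and the
representation that \citet{U} obtains under weak uniqueness.

Section~\ref{s:model} recalls the model. Section~\ref{s:mart} treats the
process $M$ and the chain rule. Section~\ref{s:opt} contains the theorem, its
proof and the supplement.

\section{The model}\label{s:model}

The setting is that of \cite{L06}. Let $W$ be a $d$-dimensional Brownian
motion on $[0,T]$. Let $\F_{s,t}$ be generated by the null sets and the
increments of $W$ in $[s,t]$, and put $\mu=dt\otimes\mathbf P$. A process is a
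measurable field $\varphi(s,t,z)$, progressive in $t\in[s,T]$ for
$(\F_{s,t})$, where $z$ is the state at the initial time $s$. We write
$\varphi_t$ when $s$ and $z$ are fixed. A prime denotes transposition. An
It\^o process $dX=\beta\,dt+v'dW$, always taken continuous in $(t,z)$, has
\emph{drift} $\beta$ and \emph{volatility} $v$.

A process is \emph{H\"older} if it is locally H\"older continuous in $z$, with
some positive exponent. As in \citet[Section~3.1]{Kunita}, the local H\"older
norms of drifts and volatilities are understood to be a.s.\ integrable,
respectively square integrable, in time. By Kolmogorov's criterion, the
integrals $\int\beta\,dt$ and $\int v'dW$ then have versions that are
continuous in $t$ with values in a H\"older space of smaller exponent
\cite[Section~3.1]{Kunita}.

Given a process $\psi$ with $\psi(s,s,z)=z$, we call $\varphi$
\emph{$\psi$-consistent} if for each $s\le u$
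\[
\varphi(s,t,z)=\varphi(u,t,\psi(s,u,z))\qquad\text{for all }z,
\]
for $\mu$-almost every $(t,\omega)$ with $t\ge u$. For continuous processes
this holds a.s.\ for all $t\geq u$. We call $\psi$ \emph{consistent} if it is
$\psi$-consistent.

The prices form a consistent It\^o process $P(s,t,p)$ in $(0,\infty)^{n+1}$,
with
\[
dP_i=P_i\Big(b_i\,dt+\sum_j\sigma_{ij}\,dW^j\Big)\quad(1\le i\le n),\qquad
dP_0=-P_0(r\,dt+\theta'dW).
\]
The coefficients $b,\sigma,r,\theta$ and the dividend rates $\delta$ are
$P$-consistent and H\"older, and
\begin{equation}\label{e:theta}
\theta\perp\ker\sigma,\qquad b+\delta-r\mathbf 1_n=\sigma\theta .
\end{equation}
The state price density is $H=P_0/p_0$, so
$H(s,t,p)=H(s,u,p)H(u,t,P(s,u,p))$.

\begin{definition}
A utility function is a strictly increasing, strictly concave $C^1$ function
$U$ on $(0,\infty)$ whose derivative tends to $\infty$ at $0$ and to $0$ at
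$\infty$. We set $U(0)=U(0+)$. A state preference structure consists of a
continuous $U_1(t,x)$, with each $U_1(t,\cdot)$ a utility function, and a
utility function $U_2$.
\end{definition}

Let $I_1(t,\cdot)$ and $I_2$ be the inverses of the marginal utilities. They
are continuous in $(t,y)$. Put
\[
\X(s,y)=\int_s^TI_1(t,y)\,dt+I_2(y),\qquad
G(s,y)=\int_s^TU_1(t,I_1(t,y))\,dt+U_2(I_2(y)).
\]
Each $\X(s,\cdot)$ is a decreasing bijection of $(0,\infty)$.

\begin{condition}[Homogeneity]\label{c:hom}
There are constants $\alpha_{t,s}$ and $\alpha^I_t$ with
$\X(t,y)=\alpha_{t,s}\X(s,y)$ and $I_1(t,y)=\alpha^I_t\X(t,y)$ for all
$s,t\in[0,T]$ and $y>0$.
\end{condition}

These constants are positive, and $\alpha_{t,u}\alpha_{u,s}=\alpha_{t,s}$.

\section{A martingale approach}\label{s:mart}

The endowment rate $\varepsilon\ge0$ is $P$-consistent and H\"older, with
$\E\int_s^TH\varepsilon\,dt<\infty$. Define
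\[
\Pi(s,t,p)=-\E\Big[\int_t^TH_u\varepsilon_u\,du\Bigm|\F_{s,t}\Big],\qquad
L=\Pi/H,\qquad \ell(s,p)=\Pi(s,s,p).
\]
The function $\ell$, written $\varPi$ in \cite{L06}, is deterministic. As in
\cite[Section~4]{L06}, we assume throughout that $L$ is a \emph{minimal wealth
structure}. This means that $L$ is a $P$-consistent It\^o process with
H\"older drift and volatility, and that $HL$ is bounded below for each
$(s,p)$. We denote the volatility of $L$ by $\lambda$. Clearly $L_T=0$, and
consistency with $u=t$ gives
\begin{equation}\label{e:markov}
L_t=\ell(t,P_t).
\end{equation}
The process $\lambda$ is $P$-consistent too. Indeed $P(s,u,p)$ is independent
of $\F_{u,T}$, so it can be substituted for $q$ in the decomposition of
$L(u,\cdot,q)$, and volatilities are unique.

\begin{definition}\label{d:adm}
Let $X(s,t,x,p)$ be an It\^o process with H\"older drift and volatility such
that $(X,P)$ is consistent. Let $c\ge0$ be $(X,P)$-consistent and H\"older,
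with $\E\int_s^THc\,dt<\infty$. The structure $(X,c,\varepsilon)$ is hedgeable
if there is an $(X,P)$-consistent H\"older process $\pi$ in $\mathbb R^n$, the
portfolio on stocks, such that
\begin{equation}\label{e:wealth}
dX=(rX+\varepsilon-c)\,dt+\pi'\sigma(dW+\theta\,dt).
\end{equation}
We write $(\pi,c)\in\mathcal A(L,\varepsilon)$ if moreover $X\ge L$ whenever
$x\ge\ell(s,p)$, and the portfolio is state tame, that is, $HX$ is bounded
below for each $(s,x,p)$.
\end{definition}

The remaining amount $X-\pi'\mathbf 1_n$ is held in the bond. On the meaning
of tameness see Remark~\ref{r:tame}.

\begin{proposition}\label{p:M}
An It\^o process $X$ satisfies \eqref{e:wealth} if and only if its volatility
is $\sigma'\pi$ and
\[
M_t=H_t(X_t-L_t)+\int_s^tH_uc_u\,du
\]
is a local martingale.
\end{proposition}

\begin{proof}
The process
\begin{equation}\label{e:N}
N_t=\int_s^tH\varepsilon\,du-H_tL_t
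   =\E\Big[\int_s^TH\varepsilon\,du\Bigm|\F_{s,t}\Big]
\end{equation}
is a martingale. Let $X$ have drift $\beta$ and volatility $v$. By the product
rule, $M-N=HX+\int H(c-\varepsilon)\,du$ has drift
$H(\beta-rX-v'\theta+c-\varepsilon)$. Equation \eqref{e:wealth} says exactly
that $v=\sigma'\pi$ and that this drift vanishes.
\end{proof}

\begin{proposition}\label{p:chain}
Suppose that each $\ell(t,\cdot)$ is differentiable. Put
$\phi_i=p_i\,\partial\ell/\partial p_i$ for $0\le i\le n$, and
$\phi=(\phi_1,\dots,\phi_n)'$. Then for each $(s,p)$ and almost every $t$,
\[
\lambda_t=\sigma_t'\,\phi(t,P_t)-\phi_0(t,P_t)\,\theta_t\qquad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Write $\Delta X=X_t-X_{t-h}$. An It\^o process with drift $\beta$ and
volatility $v$ satisfies
\begin{equation}\label{e:incr}
\Delta X=v_t'\Delta W+o(\sqrt h)\qquad\text{in $\mu$-measure as }h\downarrow0 .
\end{equation}
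To see this, stop so that $\beta\in L^1(\mu)$ and $v\in L^2(\mu)$, and extend
both by zero. The drift contributes $O(h)$ in $L^1(\mu)$. By the It\^o
isometry and the continuity of translations in $L^2(\mu)$,
\[
\Big\|\int_{t-h}^t(v_u-v_{t-h})'dW_u\Big\|^2_{L^2(\mu)}
\le\int_0^h\|v_{\cdot+a}-v\|^2_{L^2(\mu)}\,da=o(h).
\]
Since also $v_{\cdot-h}\to v$ in $L^2(\mu)$, we get \eqref{e:incr}.

Hence there is a sequence $h\downarrow0$ along which, for almost every $t>s$,
\eqref{e:incr} holds in probability for $L,P_0,\dots,P_n$. Fix such a $t$, and
let $\zeta$ be the left side of the asserted identity minus the right side. By
\eqref{e:markov} and the differentiability of $\ell(t,\cdot)$ at $P_t$,
\[
A_h:=\ell(t,P_{t-h})-L_{t-h}
=\Delta L-\nabla\ell(t,P_t)'\Delta P+o(|\Delta P|)
=\zeta'\Delta W+o(\sqrt h)
\]
in probability. But $A_h$ is known at time $t-h$, and this forces $\zeta=0$.
Indeed, the Brownian filtration is left continuous, so $\zeta$ is a limit in
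probability of $\F_{s,t-h}$-measurable vectors $\zeta_h$. Conditioning on
$\F_{s,t-h}$ gives
\[
1=\lim_h\big|\E\,e^{i(\zeta_h'\Delta W-A_h)/\sqrt h}\big|
\le\lim_h\E\,e^{-|\zeta_h|^2/2}=\E\,e^{-|\zeta|^2/2}.\qedhere
\]
\end{proof}

\section{Consumption and portfolio optimization}\label{s:opt}

\begin{problem}\label{pr}
For $x>\ell(0,p)$, find the supremum $V(x,p)$ of
\[
\E\Big[\int_0^TU_1(t,H_tc_t)\,dt+U_2(H_TX_T)\Big],
\]
where the processes start from $(x,p)$ at time $0$. The supremum is over those
$(\pi,c)\in\mathcal A(L,\varepsilon)$ for which
$\E\int_0^TU_1^-(t,H_tc_t)\,dt$ and $\E\,U_2^-(H_TX_T)$ are finite.
\end{problem}

Put $w=x-\ell(s,p)$. If $w>0$, let $y=\mathcal Y(s,x,p)$ be the solution of
$\X(s,y)=w$. Define $\xi(s,t,x,p)$ and $c(s,t,x,p)$ by
\begin{equation}\label{e:cand}
(H_t\xi_t,\;H_tc_t)=
\begin{cases}
\big(\Pi_t+\X(t,y),\;I_1(t,y)\big)&\text{if }w>0,\\
\big(\Pi_t+w,\;0\big)&\text{if }w\le0.
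\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{L06}}, sign corrected]\label{t:main}
Assume Condition~\ref{c:hom}. Assume, so that \eqref{e:pi} is defined, that
$\sigma\sigma'$ is invertible and each $\ell(t,\cdot)$ is differentiable. Then:
\begin{enumerate}
\item[(i)] $(\xi,c,\varepsilon)$ is hedgeable, by a portfolio $\pi$ with
$(\pi,c)\in\mathcal A(L,\varepsilon)$;
\item[(ii)] $(\pi,c)$ is optimal for Problem~\ref{pr}, and
$V(x,p)=G(0,\mathcal Y(0,x,p))$;
\item[(iii)] with $\ell$ and the $\phi_i$ evaluated at $(t,P_t)$, almost
everywhere
\begin{equation}\label{e:pi}
\pi=(\xi-\ell-\phi_0)\,(\sigma\sigma')^{-1}(b+\delta-r\mathbf 1_n)
+(\phi_1,\dots,\phi_n)'.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The portfolio.} Let $D=\xi-L$. Since $\partial_t\X=-I_1$, both cases of
\eqref{e:cand} give
\[
M_t=H_tD_t+\int_s^tH_uc_u\,du=w .
\]
In particular $\xi_s=x$ and
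$dD=D\big((r+|\theta|^2)\,dt+\theta'dW\big)-c\,dt$. So $\xi$ has volatility
$\lambda+D\theta$. Define
\begin{equation}\label{e:def}
\pi=(\sigma\sigma')^{-1}\sigma(\lambda+D\theta).
\end{equation}
By \eqref{e:theta}, $\theta=\sigma'\kappa$ with
$\kappa=(\sigma\sigma')^{-1}(b+\delta-r\mathbf 1_n)$.
Proposition~\ref{p:chain} therefore gives
\[
\lambda+D\theta=\sigma'\big((D-\phi_0)\kappa+\phi\big).
\]
This proves \eqref{e:pi}, and shows that $\sigma'\pi$ is the volatility of
$\xi$. As $M$ is constant, Proposition~\ref{p:M} yields \eqref{e:wealth}.

\emph{Admissibility.} By Condition~\ref{c:hom},
\begin{equation}\label{e:feedback}
D_t=(\alpha_{t,s}w^+-w^-)/H_t,\qquad c_t=\alpha^I_tD_t^+ .
\end{equation}
Thus $D_t$ is $w$ times $\alpha_{t,s}/H_t$ or $1/H_t$, according to the sign of
$w$. Both factors are positive and multiplicative over adjacent time
intervals. By \eqref{e:markov}, restarting at time $u$ from $(\xi_u,P_u)$
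replaces $w$ by $D_u$. Hence $D$ is $(\xi,P)$-consistent, and so are
$\xi=L+D$, $c$ and $\pi$.

The processes $\log H$ and $L_t=L_t-L_T$ are integrals of H\"older drifts and
volatilities. So $1/H$, $L$ and $w=x-L_s$ are H\"older. By \eqref{e:feedback}
and \eqref{e:def}, so are $D$, $c$, $\pi$, and the drift and volatility of
$\xi=L+D$. Finally $\int_s^THc\,dt\le w^+$, $H\xi\ge HL-w^-$, and $\xi\ge L$
when $w\ge0$. This proves (i).

\emph{Optimality.} Let $w>0$, and let $(\tilde X,\tilde\pi,\tilde c)$ solve
\eqref{e:wealth} with $\tilde X_s=x$, $\tilde X\ge L$ and $\tilde c\ge0$. The
associated process $\tilde M$ is a nonnegative local martingale, so
$\E\tilde M_T\le w$. Apply the tangent inequality
$U(a)\le U(I(y))+y(a-I(y))$ to $U_1(t,\cdot)$ and $U_2$. Since $L_T=0$ and
$\X(s,y)=w$, we get
\[
\int_s^TU_1(t,H_t\tilde c_t)\,dt+U_2(H_T\tilde X_T)
\le G(s,y)+y(\tilde M_T-w).
\]
The expected utility is therefore at most $G(s,y)$. For the candidate,
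$H_tc_t=I_1(t,y)$ and $H_T\xi_T=I_2(y)$. Its utilities are deterministic and
bounded, and their total is $G(s,y)$. Taking $s=0$ proves (ii).
\end{proof}

\begin{remark}[The sign]\label{r:sign}
The formula printed in \cite{L06} is $(\xi+\ell+\phi_0)\kappa-\phi$, which is
\eqref{e:pi} with $-\ell$ in place of $\ell$. To see that the correction is
needed, take $n=d=1$, $\sigma=1$, $b=\delta=r=\theta=0$ and
$\varepsilon=P_1/(1+P_1)$. Then $H=1$, $\ell$ is smooth and bounded, and
$\phi_1<0$ for $t<T$. Since $\xi_t-\ell(t,P_t)$ is deterministic,
\eqref{e:wealth} forces $\pi=\phi_1$. The printed formula gives $-\phi_1$.
\end{remark}

\begin{remark}[Tameness]\label{r:tame}
State tameness is not defined in \cite{L06}. We have used its author's
formulation in \cite[Definition~2.15]{L26}. The upper bound above uses no
tameness of any kind. The variant in \cite[Definition~1]{L05}, which bounds the
deflated gain from below, would exclude the optimum even for $r=\varepsilon=0$
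and constant $\theta\ne0$. There the deflated gain is
$\X(t,y)-H_t(x-\int_s^tc\,du)$, which is unbounded below.
\end{remark}

\begin{remark}[The rank]
Some hypothesis on $\sigma$ is needed even for (i). Take $n=d=1$,
$r=\delta=\varepsilon=0$, $\theta=\sin\log P_1$, $\sigma=\theta^2$ and
$b=\theta^3$. Then \eqref{e:wealth} forces $\pi=\xi/\theta$ where
$\theta\ne0$. For $x>0$ this is unbounded near $p_1=1$, hence not H\"older.
\end{remark}

We end with the supplement, which covers cases in which \eqref{e:pi} has no
meaning.

\begin{theorem}\label{t:supp}
Assume Condition~\ref{c:hom} and that $\sigma$ has constant rank. Then (i) and
(ii) hold, whether or not $\ell$ is differentiable.
\end{theorem}

\begin{proof}
In \eqref{e:def} replace $(\sigma\sigma')^{-1}\sigma$ by the Moore--Penrose
inverse of $\sigma'$, which is a smooth function on matrices of a given rank.
The proof above then applies once we know that the orthogonal projection $\nu$
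of $\lambda$ on $\ker\sigma$ vanishes. This is trivial in a complete market,
where $\ker\sigma=\{0\}$. In general we show that otherwise a change of measure
would drive the process $N\ge0$ of \eqref{e:N} below zero.

\emph{Coefficients as functions of the state.} Let $g$ be the norm of the drift
of $P$ plus the squared Euclidean norm of its volatility, and let $\varphi$ be
$g$ or $\nu$. Put $\varphi^j(t,q)=j\int_t^{t+1/j}\varphi(t,a,q)\,da$. By
consistency and Lebesgue's differentiation theorem, for almost every $t$ we
have a.s.\ $\varphi^j(t,P(s,t,\cdot))\to\varphi(s,t,\cdot)$ locally uniformly.

Let $K\subsetneq K_1$ be concentric closed balls in $(0,\infty)^{n+1}$. For
$u>s$ close to $s$, with positive probability $P(s,t,K_1)\supset K$ for all
$t\in[s,u]$; apply Brouwer's theorem to $p\mapsto q+p-P(s,t,p)$ for $q\in K$.
So for almost every $t\in[s,u]$, $\varphi^j(t,\cdot)$ converges uniformly on
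$K$ with positive probability. By Blumenthal's law it converges a.s., to a
deterministic continuous function $\bar\varphi(t,\cdot)$. On the same event
$\max_K|\bar\varphi(t,\cdot)|\le\max_{K_1}|\varphi(s,t,\cdot)|$, so the left
side is integrable over $[s,u]$. Countably many such intervals cover $[0,T)$,
and countably many balls cover the state space. Hence
$\varphi_t=\bar\varphi(t,P_t)$ almost everywhere.

\emph{The change of measure.} Let $K$ have centre $p$ and radius
$\rho\le1/2$, and let $\tau$ be the first time $P(s,\cdot,p)$ reaches
$\partial K$. Put $e=\nu/|\nu|$, with $0/0=0$. For $k>0$, Girsanov's theorem
gives $\mathbf Q_k\sim\mathbf P$ under which $W-k\int e\,dt$ is a Brownian
motion. Since $\sigma e=0$ and $\theta'e=0$, the drift and volatility of $P$
are unchanged. It\^o's formula for $|P-p|^2$ gives
\[
\rho^2\,\mathbf Q_k(\tau\le u)\le\int_s^u\max_K\bar g(t,\cdot)\,dt\le\rho^2/2
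\]
for some $u>s$ independent of $k$. On the other hand $N$ has volatility
$-H(\lambda-L\theta)$, so $N+k\int H|\nu|\,dt$ is a nonnegative
$\mathbf Q_k$-local martingale. With
$m(t)=\min_{q\in K}(q_0/p_0)|\bar\nu(t,q)|$, it follows that
\[
N_s\ge k\,\E_{\mathbf Q_k}\int_s^TH|\nu|\,dt\ge\frac k2\int_s^um(t)\,dt .
\]
Let $k\to\infty$. Then $m=0$ almost everywhere on $[s,u]$, and hence on
$[0,T]$, as $s$ is arbitrary. Taking all balls $K$ with rational data, we see
that for almost every $t$ the continuous function $\bar\nu(t,\cdot)$ has a
dense set of zeros. Thus $\nu=0$.
\end{proof}

\end{document}
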